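\documentclass{article}

\usepackage[a4paper,top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,enumitem,titlesec}
\titleformat{\section}{\normalfont\large\bfseries}{\thesection}{1em}{\MakeUppercase}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\sr}{\mathtt{sr}}
\newcommand{\tr}{\mathtt{tr}}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\bA{{\boldsymbol A}}\def\bB{{\boldsymbol B}}\def\bE{{\boldsymbol E}}
\def\bG{{\boldsymbol G}}\def\bH{{\boldsymbol H}}\def\bI{{\boldsymbol I}}
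\def\bL{{\boldsymbol L}}\def\bM{{\boldsymbol M}}\def\bQ{{\boldsymbol Q}}
\def\bU{{\boldsymbol U}}\def\bV{{\boldsymbol V}}\def\bW{{\boldsymbol W}}
\def\bX{{\boldsymbol X}}\def\bY{{\boldsymbol Y}}\def\bZ{{\boldsymbol Z}}
\def\be{{\boldsymbol e}}\def\bg{{\boldsymbol g}}\def\bv{{\boldsymbol v}}
\def\bx{{\boldsymbol x}}\def\by{{\boldsymbol y}}
\def\bbeta{{\boldsymbol\beta}}\def\bSigma{{\boldsymbol\Sigma}}
\def\bnoise{{\boldsymbol\epsilon}}
\def\cR{\mathcal R}\def\cB{\mathcal B}\def\cV{\mathcal V}
\def\cE{\mathcal E}\def\cT{\mathcal T}

\title{A Short Proof of the Deterministic Equivalent and Scaling Laws\\ for Transfer Learning in Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pretraining can change the exponent with which the risk decays on a downstream task. \citet{swm} show this for ridge regression followed by ridge fine-tuning. Their analysis rests on a deterministic equivalent for the target risk, which they derive from several resolvent approximation theorems of earlier work. We give a short proof that uses none of those theorems. First, we exchange the population covariance for the samples, one sample at a time, and show that each exchange multiplies all test errors by nearly the same factor on average. Next, we observe that this factor is itself determined by a test error, so the computation reduces to a scalar recursion that telescopes. The argument holds under the original assumptions, and it lowers the power of the spectral parameter $\rho$ in the error bound from six to two. Finally, we rederive the scaling laws under power-law spectra and confirm that the actual risk, like its deterministic equivalent, attains the minimax exponent.
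\end{abstract}

\section{Introduction}

A common way to adapt a pretrained model is to penalize the distance from its weights during fine-tuning \citep{li2018}. \citet{swm} study this procedure in high-dimensional linear regression. Their Theorem~1 approximates the target risk by a deterministic quantity, for arbitrary covariances and regression vectors and in any dimension. Evaluating this quantity on power-law spectra, they find a regime in which transfer learning has a better exponent than either dataset alone, and matches the minimax rate of \citet{wu2026data}.

Most of the work behind that theorem lies outside their paper. The risk is split into a bias and two variances, and the bias is expanded further. Each piece is then matched with one of four estimates in \citet[Theorems~5 and~6]{wu2026improved}, which concern one resolvent, two resolvents around the population covariance, two around the sample covariance, and two around a general matrix. These estimates build in turn on the leave-one-out theory of \citet{ms2024} and \citet{dlm2024}. It is natural to ask how much of this theory the result needs.

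In this paper, we prove the theorem from the Sherman--Morrison--Woodbury formula and standard probability inequalities. Our contributions are as follows:

\begin{itemize}[itemsep=1pt,leftmargin=*]
\item \textbf{One estimate for both training stages.} We obtain the deterministic equivalent (Theorem~\ref{thm:deteq}) by using a single statement about ridge regression twice (Proposition~\ref{prop:one}). Its proof consists of two a priori bounds, one increment computation, and a telescoping sum. It gives a smaller error than the original theorem.

\item \textbf{Scaling laws for the actual risk.} We read off the scaling exponents from one power-law sum (Theorem~\ref{thm:scaling}). At the optimal regularization, we show that the approximation error is of lower order (Corollary~\ref{cor:opt}), which \citet{swm} expected but did not prove.
\end{itemize}

\section{Related Work}

\textbf{Deterministic equivalents.} Dimension-free approximations of the ridge risk originate with \citet{cm2024}. \citet{ms2024} develop them under concentration of quadratic forms, and \citet{dlm2024} and \citet{wu2026improved,wu2026data} extend them to random features, two-stage training, and data mixtures. When the dimension is proportional to the sample size, the risk under distribution shift is characterized by \citet{pdt2024}, and \citet{sd2026} give two-resolvent estimates under weak moment conditions. These last results do not provide the dimension-free relative errors required here. The formulas in Sections~\ref{sec:deteq} and~\ref{sec:scaling} are due to \citet{swm}, as is the plan of conditioning on the source design and removing the target design first.

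\textbf{Interpolation methods.} The closest argument to ours is that of \citet{cm2024}, from whom we take the idea of trading the population covariance for one sample at a time. They choose the exchange rate adaptively, control traces of one resolvent by martingales, and recover bias and variance as derivatives. We keep the rate fixed and follow the risk itself, so no differentiation is needed. Tracking a resolvent trace through rank-one updates also recalls the barrier method \citep{bss2012,sv2013}. Continuous analogues are the characteristic flows used for local laws \citep{vsw2019,mm2026}, including laws for two resolvents \citep{ces2024}. Our lower bound on the sample covariance is an application of the small-ball method of \citet{km2015}.

\section{Problem Setup}

We write $\|\bV\|_{\bB}^2:=\Tr(\bV^\top\bB\bV)$ for a vector or matrix $\bV$, and we abbreviate $\bSigma+\tau\bI$ to $\bSigma+\tau$. There is a source task ($z=\sr$) and a target task ($z=\tr$). The design $\bX_z\in\R^{n_z\times d}$ has i.i.d.\ centered rows with law $P_z$ and covariance $\bSigma_z$, and the labels are
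\[
\by_z=\bX_z\bbeta_z+\bnoise_z,\qquad \bnoise_z\sim\mathcal N(\boldsymbol 0,\sigma_z^2\bI).
\]
The two designs and the two noise vectors are independent. We allow $d=\infty$, with $\R^d$ replaced by $\ell_2$ and $\Tr(\bSigma_z)<\infty$.

\begin{assumption}\label{asm}
There are $C_x,c_x>0$ such that, for both tasks, all PSD $\bL$ and all $t>0$,
\[
\P_{\bx\sim P_z}\big(|\bx^\top\bL\bx-\Tr(\bSigma_z\bL)|>t\|\bSigma_z^{1/2}\bL\bSigma_z^{1/2}\|_F\big)\le C_xe^{-c_xt}.
\]
\end{assumption}

Given $\lambda_\sr,\lambda_\tr>0$, the pretrained and fine-tuned estimators are
\[
\hat\bbeta_\sr=\argmin_\bbeta\big\{\|\bX_\sr\bbeta-\by_\sr\|_2^2+\lambda_\sr\|\bbeta\|_2^2\big\},\qquad
\hat\bbeta_\tr=\argmin_\bbeta\big\{\|\bX_\tr\bbeta-\by_\tr\|_2^2+\lambda_\tr\|\bbeta-\hat\bbeta_\sr\|_2^2\big\}.
\]
With $\bH_z:=(\bX_z^\top\bX_z+\lambda_z)^{-1}$, the normal equations give
\begin{equation}\label{eq:errors}
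\hat\bbeta_\sr=\bbeta_\sr-\lambda_\sr\bH_\sr\bbeta_\sr+\bH_\sr\bX_\sr^\top\bnoise_\sr,\qquad
\hat\bbeta_\tr-\bbeta_\tr=\lambda_\tr\bH_\tr(\hat\bbeta_\sr-\bbeta_\tr)+\bH_\tr\bX_\tr^\top\bnoise_\tr.
\end{equation}
We study the target excess risk $\cR:=\E_{\bnoise}\|\hat\bbeta_\tr-\bbeta_\tr\|_{\bSigma_\tr}^2$, which is a function of the two designs.

\section{Deterministic Equivalent for Target Risk}\label{sec:deteq}

For each task, let $\tau_z>0$ solve
\begin{equation}\label{eq:fixed}
n_z-\lambda_z/\tau_z=\Tr\big[\bSigma_z(\bSigma_z+\tau_z)^{-1}\big],
\end{equation}
and set
\[
\bW_z:=\bSigma_z(\bSigma_z+\tau_z)^{-2},\qquad
c_\sr:=\frac1{n_\sr-\Tr(\bSigma_\sr\bW_\sr)},\qquad
c_\tr:=\frac{\tau_\tr^2n_\tr}{n_\tr-\Tr(\bSigma_\tr\bW_\tr)}.
\]
The deterministic equivalent is $\overline\cR:=\overline\cB_1+\overline\cB_2+\overline\cV_\sr+\overline\cV_\tr$, where
\begin{align*}
\overline\cB_1&:=c_\tr\big\|\bSigma_\sr(\bSigma_\sr+\tau_\sr)^{-1}\bbeta_\sr-\bbeta_\tr\big\|_{\bW_\tr}^2,&
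\overline\cV_\sr&:=\sigma_\sr^2c_\tr c_\sr\Tr(\bW_\tr\bW_\sr),\\
\overline\cB_2&:=c_\tr c_\sr\tau_\sr^2\Tr(\bW_\tr\bW_\sr)\|\bbeta_\sr\|_{\bW_\sr}^2,&
\overline\cV_\tr&:=\frac{\sigma_\tr^2\Tr(\bSigma_\tr\bW_\tr)}{n_\tr-\Tr(\bSigma_\tr\bW_\tr)}.
\end{align*}
As in \citet{swm}, the error bound involves a constant $\eta_*\in(0,1/2)$ determined by $C_x,c_x$; any sufficiently small value works. Let $\xi_{z,1}\ge\xi_{z,2}\ge\cdots$ be the eigenvalues of $\bSigma_z$, and let $\rho_z$ be any number with
\begin{equation}\label{eq:rho}
\rho_z\ge1+\frac1{\lambda_z}\sum_{j>\eta_*n_z}\xi_{z,j}.
\end{equation}

\begin{theorem}[Deterministic equivalent for target risk]\label{thm:deteq}
Suppose that Assumption~\ref{asm} holds and that, for some $K>0$ and both tasks,
\begin{equation}\label{eq:cond}
\lambda_z\rho_z\ge\|\bSigma_z\|_\op n_z^{-K},\qquad \rho_z^{5/2}\log^{3/2}(n_z)\le K\sqrt{n_z}.
\end{equation}
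Define
\[
\eps_z:=\frac{\rho_z^2\log^{5/2}(n_z)}{\sqrt{n_z}},\qquad
\cE_\sr:=c_\tr\tau_\sr^2\|\bbeta_\sr\|_{\bW_\sr}^2\big\|\bW_\tr^{1/2}(\bSigma_\sr+\tau_\sr)^{-1}\bW_\tr^{1/2}\big\|_\op.
\]
For every $D>0$ there is $C_{D,K}$, depending only on $D,K,C_x,c_x$, such that with probability at least $1-n_\sr^{-D}-n_\tr^{-D}$,
\[
|\cR-\overline\cR|\le C_{D,K}\big[(\eps_\sr+\eps_\tr)\overline\cR+\eps_\sr\cE_\sr\big].
\]
\end{theorem}

\begin{remark}[Comparison with the original statement]
Theorem~\ref{thm:deteq} implies \citet[Theorem~1]{swm}. Dropping the task index, their parameter is $\rho=1+\lambda^{-1}\xi_k(n+y\log y)$, where $k=\lfloor\eta_*n\rfloor$ and $y=n\vee\sum_{j\ge k}\xi_j/\xi_k$. It satisfies \eqref{eq:rho} because $1+y\log y\ge y$. Their $\eps_z$ has $\rho_z^6$ in place of $\rho_z^2$, and their $\cE_\sr$ has the larger matrix $(\bSigma_\sr+\tau_\sr)^{-1}$ in place of $\bW_\sr$.
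\end{remark}

The proof is in Appendix~\ref{app:deteq}, and we outline its idea here. For one dataset, put $w=\lambda/(n\tau)$ and
\[
\bH_k=\Big(\lambda+\sum_{i\le k}\bx_i\bx_i^\top+(n-k)w\bSigma\Big)^{-1}.
\]
Then $\bH_0$ is deterministic and $\bH_n$ is the ridge resolvent. On average, step $k$ multiplies the test error (noise included) by about $1+t_k$, where $t_k=w^2\Tr(\bSigma\bH_{k-1}\bSigma\bH_{k-1})$. This factor is the same for every signal and noise level. Moreover, $t_k$ is itself the test error of a noiseless problem, with a matrix-valued signal proportional to $\bSigma^{1/2}$. Hence $t_{k+1}\approx(1+t_k)t_k$, that is, $1/t_k$ decreases by about one per step. This determines every term of $\overline\cR$.

\section{Scaling Laws for Transfer Learning}\label{sec:scaling}

We recall the model of \citet{swm} in Section~\ref{sec:model}, and state the resulting rates in Section~\ref{sec:rates}.

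\subsection{Power-law model}\label{sec:model}

Let $d=\infty$, $\bbeta_\sr=\bbeta_\tr=\bbeta_*$ and $\sigma_\sr^2,\sigma_\tr^2\asymp1$. Both covariances are diagonal, and
\[
(\bSigma_\sr)_{kk}\asymp k^{-a},\qquad(\bSigma_\tr)_{kk}\asymp k^{-b},\qquad(\bbeta_*)_k^2\asymp k^{b-1-2s},\qquad a,b>1,\quad 2s>b.
\]
With $n:=n_\tr$, take $n_\sr\asymp n^{\gamma_n}$ and $\lambda_z\asymp n^{-\gamma_{\lambda_z}}$, where $\gamma_n>0$, $\gamma_{\lambda_\sr}>-\gamma_n$ and $\gamma_{\lambda_\tr}>-1$. Define
\[
\delta:=b-a,\qquad\gamma_{\rm c}:=1-\frac\delta{1+2s},\qquad
u:=\frac{\gamma_{\lambda_\sr}+\gamma_n}a\wedge\gamma_n,\qquad v:=\frac{1+\gamma_{\lambda_\tr}}b\wedge1.
\]
If $\delta>1$ and $\gamma_{\rm c}<\gamma_n<1$, the minimax risk over an ellipsoid $\{\bbeta:\sum_kk^{2s-b}(\bbeta)_k^2\le R^2\}$, given both datasets, has exponent $(\delta-1+\gamma_n)/\delta$. This exceeds the exponent for either dataset alone \citep[Theorem~3]{wu2026data}. We quote this fact only as a benchmark.

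\subsection{Scaling laws for ridge estimator}\label{sec:rates}

\begin{theorem}[Scaling laws for ridge estimator]\label{thm:scaling}
In the power-law model, let
\[
\Phi(q):=-(2a+2b-q)_+(u\wedge v)-(2b-q)_+(v-u)_+-(2a-q)_+(u-v)_+,
\]
and set $\Gamma_T:=\Phi(a+b-1)$, $\Gamma_{\rm sh}:=2au+\Phi(2s)$ and $\Gamma_S:=-(a+b-2s)_+u$. Up to logarithmic factors, $\overline\cV_\tr,\overline\cV_\sr,\overline\cB_1,\overline\cB_2$ are of order $n^{-\Gamma}$ with respective exponents
\[
\Gamma_{\cV_\tr}=1-v,\qquad\Gamma_{\cV_\sr}=\gamma_n+2bv+\Gamma_T,\qquad\Gamma_{\cB_1}=2bv+\Gamma_{\rm sh},\qquad\Gamma_{\cB_2}=\Gamma_{\cV_\sr}+2au+\Gamma_S.
\]
Hence $\overline\cR=\widetilde\Theta(n^{-\Gamma_{\rm TL}})$, where $\Gamma_{\rm TL}$ is the smallest of the four.
\end{theorem}

Writing $s=br_\tr$ and separating the cases $u\le v$ and $v\le u$ gives the form stated in \citet[Theorem~3]{swm}. The proof is in Appendix~\ref{app:scaling}.

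\begin{corollary}[Minimax exponent for the actual risk]\label{cor:opt}
In the power-law model, let $\delta>1$ and $\gamma_{\rm c}<\gamma_n<1$, and choose $\lambda_\sr\asymp n_\sr^{1-a}$ and $\lambda_\tr\asymp n^{1-b(1-\gamma_n)/\delta}$. Then
\[
\overline\cR\asymp n^{-(\delta-1+\gamma_n)/\delta}.
\]
Moreover, under Assumption~\ref{asm} and for every $D>0$, we have $\cR=(1+o(1))\overline\cR$ with probability at least $1-n_\sr^{-D}-n_\tr^{-D}$.
\end{corollary}

The first claim is \citet[Corollary~1]{swm}, without logarithmic factors. The second is the statement anticipated in their discussion of that corollary. Both are proved in Appendix~\ref{app:opt}.

\section{Conclusions}

We have proved the deterministic equivalent for two-step ridge regression by following the risk along an interpolation between the population and the sample. Because all test errors grow by a common factor, one increment computation replaces the separate resolvent estimates. The scaling laws and the optimal exponent then follow from elementary sums.

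{\bf Future directions.} We do not know the optimal power of $\rho$ in Theorem~\ref{thm:deteq}. It would also be useful to extend the argument to the data mixtures of \citet{wu2026data}, where the scalar recursion should become a matrix recursion.

\subsection*{AI use statement}
The text and proofs of this paper were produced by an AI system.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:deteq}}\label{app:deteq}

In this appendix, constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $D,K,C_x,c_x$. The theorem is vacuous if a sample size equals one, so we assume that both are at least two. Then \eqref{eq:cond} gives $\rho_z\lesssim n_z^{1/5}$, so $\eps_z\lesssim1$ and $\eps_z\to0$ as $n_z\to\infty$.

We first reduce the theorem to a statement about one dataset, for which we drop the index $z$.

\begin{proposition}[One ridge regression]\label{prop:one}
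Suppose that Assumption~\ref{asm}, \eqref{eq:rho} and \eqref{eq:cond} hold. Fix $\sigma\ge0$, a bounded PSD matrix $\bB$, and $\bU,\bA\in\R^{d\times q}$ with $q<\infty$. With $c:=1/(n-\Tr(\bSigma\bW))$, define
\begin{align*}
F&:=\|\lambda\bH\bU-\bA\|_\bB^2+\sigma^2\|\bH\bX^\top\|_\bB^2,\\
\overline F&:=\|\tau(\bSigma+\tau)^{-1}\bU-\bA\|_\bB^2+c\Tr(\bB\bW)\big(\sigma^2+\tau^2\|\bU\|_\bW^2\big),\\
\cE&:=\tau^2\|\bU\|_\bW^2\,\big\|\bB^{1/2}(\bSigma+\tau)^{-1}\bB^{1/2}\big\|_\op.
\end{align*}
Then $|F-\overline F|\lesssim\eps(\overline F+\cE)$ with probability at least $1-n^{-D}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:deteq}]
Condition on $\bX_\sr$ and apply the proposition to the target, with $\bB=\bSigma_\tr$, $\bA=\boldsymbol0$ and
\[
\bU=\bU_\sr:=\big[\,\lambda_\sr\bH_\sr\bbeta_\sr-(\bbeta_\sr-\bbeta_\tr),\ \ \sigma_\sr\bH_\sr\bX_\sr^\top\,\big].
\]
By \eqref{eq:errors}, $F=\cR$. Also $\overline F=c_\tr\|\bU_\sr\|_{\bW_\tr}^2+\overline\cV_\tr$ and $\cE\le\overline F$. Thus
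\[
\cR=(1+O(\eps_\tr))\big(c_\tr\|\bU_\sr\|_{\bW_\tr}^2+\overline\cV_\tr\big).
\]
Next, apply the proposition to the source, with $\bB=c_\tr\bW_\tr$, $\bU=\bbeta_\sr$ and $\bA=\bbeta_\sr-\bbeta_\tr$. Now $F=c_\tr\|\bU_\sr\|_{\bW_\tr}^2$, $\overline F=\overline\cB_1+\overline\cB_2+\overline\cV_\sr$ and $\cE=\cE_\sr$. On the intersection of the two events,
\[
\cR=(1+O(\eps_\tr))\big(\overline\cR+O(\eps_\sr)(\overline\cR+\cE_\sr)\big).
\]
Since $\eps_\tr\lesssim1$, this is the claim.
\end{proof}

\subsection{The interpolation}

Until the last step of the proof, we assume $n\ge n_0$ for a large constant $n_0$. Then $\eps$ and $\zeta:=\rho\log(n)/\sqrt n$ are as small as needed. We write ``w.h.p.'' for probability $1-O(n^{-D-1})$, and we intersect only a bounded number of such events. Set
\[
w:=\frac\lambda{n\tau},\qquad\Upsilon:=\frac{\Tr(\bSigma\bW)}n,\qquad m:=\Big\lfloor\frac{\eta_*n}{w\rho}\Big\rfloor.
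\]
The left side of \eqref{eq:fixed} is $n(1-w)$. Its right side is at least $n\Upsilon$ and, by \eqref{eq:rho}, at most $\eta_*n+nw(\rho-1)$. We will take $\eta_*\le1/4$, so
\begin{equation}\label{eq:scales}
\frac1{2\rho}\le w\le1-\Upsilon,\qquad1\le m\le\frac n2,\qquad wm\asymp\frac n\rho.
\end{equation}

Let $\bx_1,\dots,\bx_n$ be the rows of $\bX$, and let $\bX_k$ be $\bX$ with the rows after the $k$th set to zero. Define
\[
\bH_k:=\big(\lambda+\bX_k^\top\bX_k+(n-k)w\bSigma\big)^{-1},\qquad\kappa_k:=\Tr(\bSigma\bH_k).
\]
Then $\bH_n=\bH$ and $\lambda\bH_0=\tau(\bSigma+\tau)^{-1}$, and \eqref{eq:fixed} says that $w=1/(1+\kappa_0)$.

To describe step $k$, we use the following matrices, which depend only on $\bx_1,\dots,\bx_{k-1}$:
\[
\bG:=\big(\lambda+\bX_{k-1}^\top\bX_{k-1}+(n-k)w\bSigma\big)^{-1},\qquad\bM:=\bSigma^{1/2}\bG\bSigma^{1/2},\qquad\bQ:=(\bI+w\bM)^{-1}.
\]
We write $\bx_k=\bSigma^{1/2}\bg$. This is only notation, since $\bg$ will always be multiplied by a matrix ending in $\bSigma^{1/2}$. With $\omega:=1/(1+\bg^\top\bM\bg)$, the Sherman--Morrison--Woodbury formula gives
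\begin{equation}\label{eq:smw}
\begin{aligned}
\bH_k&=\bG-\omega\bG\bx_k\bx_k^\top\bG,&\qquad\bH_k\bx_k&=\omega\bG\bx_k,\\
\bH_{k-1}&=\bG-w\bG\bSigma^{1/2}\bQ\bSigma^{1/2}\bG,&\bH_{k-1}\bSigma^{1/2}&=\bG\bSigma^{1/2}\bQ.
\end{aligned}
\end{equation}
In particular, $\kappa_{k-1}=\Tr(\bM\bQ)$. If $w\|\bM\|_\op\le\alpha\le1$ and $|\kappa_{k-1}-\kappa_0|\le1$, it follows that
\begin{equation}\label{eq:basic}
w\kappa_{k-1}\le1,\qquad0\le\Tr\bM-\kappa_{k-1}\le\frac\alpha w,\qquad\|\bM\|_F^2\le\|\bM\|_\op\Tr\bM\le\frac{2\alpha}{w^2}.
\end{equation}
The next two lemmas show that $\bM$ is small and that $\kappa_k$ is nearly constant.

\begin{lemma}[Lower bound on the sample covariance]\label{lem:ball}
If $\eta_*$ is small enough in terms of $C_x,c_x$, then for $N:=\lceil n/2\rceil$, w.h.p.\ $\lambda+\bX_N^\top\bX_N\succeq(\eta_*n/\rho)\bSigma$.
\end{lemma}

\begin{proof}
It suffices to check the inequality on $\cT:=\{\bv:\|\bv\|_\bSigma=1,\ \lambda\|\bv\|_2^2\le\eta_*n/\rho\}$. Let $\psi(t):=|t|\wedge1$. For $\bv\in\cT$, Assumption~\ref{asm} bounds the fourth moment of $\bx^\top\bv$. By the Paley--Zygmund inequality, $\E\psi(\bx^\top\bv)\ge3c_0$ for some $c_0=c_0(C_x,c_x)\in(0,1/3]$. Take $\eta_*\le c_0^2/36$ and put
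\[
\Xi:=\sup_{\bv\in\cT}\sum_{i\le N}\big(\E\psi(\bx_i^\top\bv)-\psi(\bx_i^\top\bv)\big).
\]
Since $\psi$ is $1$-Lipschitz, symmetrization and contraction \citep[Chapter~11]{blm2013} give $\E\Xi\le2\E\sup_{\cT}\langle\sum_{i\le N}s_i\bx_i,\bv\rangle$, with independent random signs $s_i$. Apply Cauchy--Schwarz using $\|\bv\|_\bSigma$ on the top $\lfloor\eta_*n\rfloor$ eigendirections of $\bSigma$, and using $\|\bv\|_2$ on the others. By \eqref{eq:rho},
\[
\E\Xi\le2\Big(\sqrt{N\eta_*n}+\sqrt{N\lambda\rho}\,\sqrt{\eta_*n/(\lambda\rho)}\Big)\le6\sqrt{\eta_*}\,N\le c_0N.
\]
Each sample changes $\Xi$ by at most one, so the bounded differences inequality gives $\P(\Xi>2c_0N)\le e^{-2c_0^2N}$. Outside this event, every $\bv\in\cT$ has $\sum_{i\le N}|\bx_i^\top\bv|\ge c_0N$, and hence $\|\bX_N\bv\|_2^2\ge c_0^2N\ge\eta_*n$.
\end{proof}

\begin{lemma}[Stability of the trace]\label{lem:trace}
There is a constant $C_1$ such that, w.h.p., all the events
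\[
\Omega_k:=\big\{w\|\bM\|_\op\le1/m,\ \ |\kappa_{k-1}-\kappa_0|\le C_1\zeta\big\},\qquad1\le k\le n,
\]
hold.
\end{lemma}

\begin{proof}
We always have $\bG^{-1}\succeq(n-k)w\bSigma$. If $n-k<m$, then $k-1\ge\lceil n/2\rceil$, and Lemma~\ref{lem:ball} gives $\bG^{-1}\succeq mw\bSigma$. We also apply Assumption~\ref{asm} conditionally on the past. Thus, w.h.p., for all $k$,
\[
w\|\bM\|_\op\le\alpha_k:=\frac1{(n-k)\vee m},\qquad|\bg^\top\bM^i\bg-\Tr\bM^i|\lesssim\|\bM^i\|_F\log n\quad(i=1,2).
\]
Suppose inductively that $|\kappa_j-\kappa_0|\le1$ for $j<k$. By \eqref{eq:smw},
\[
\kappa_k-\kappa_{k-1}=(w-\omega)\,\bg^\top\bM^2\bg+w\big(\Tr\bM^2-\bg^\top\bM^2\bg\big)-w\Tr\big(\bM^2(\bI-\bQ)\big).
\]
Since $w-\omega=w\omega(\bg^\top\bM\bg-\kappa_0)$ and $\omega\,\bg^\top\bM^2\bg\le\|\bM\|_\op$, the first term has absolute value at most $\alpha_k|\bg^\top\bM\bg-\kappa_0|$. By \eqref{eq:basic}, we have $|\bg^\top\bM\bg-\kappa_{k-1}|\lesssim\alpha_k^{1/2}\log(n)/w$, and the last two terms are $O(\alpha_k^{3/2}\log(n)/w)$. Hence
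\[
|\kappa_k-\kappa_0|\le(1+\alpha_k)|\kappa_{k-1}-\kappa_0|+O\big(\alpha_k^{3/2}\log(n)/w\big).
\]
In the product $\prod_{j=i+1}^n(1+\alpha_j)=\prod_{l=0}^{n-i-1}(1+\frac1{l\vee m})$, the factors with $l<m$ contribute at most $e$ and the others telescope. The product is therefore at most $e/(m\alpha_i)$. Unrolling the recursion gives
\[
|\kappa_k-\kappa_0|\lesssim\frac{\log n}{wm}\sum_{i\le n}\alpha_i^{1/2}\lesssim\frac{\sqrt n\log n}{wm}\lesssim\zeta.
\]
As $\zeta$ is small, this closes the induction.
\end{proof}

\subsection{Increments of the risk}

Pad $\bA$ with $n$ zero columns, and define
\[
\bE_k:=\bH_k\big[\lambda\bU,\ \sigma\bX_k^\top\big],\qquad F_k:=\|\bE_k-\bA\|_\bB^2,\qquad R_k:=\sigma^2+\|\bE_k\|_\bSigma^2,\qquad T_k(\bB):=\|\bH_k\bB^{1/2}\|_\bSigma^2.
\]
At the endpoints,
\begin{equation}\label{eq:ends}
F_n=F,\qquad R_0=\sigma^2+\tau^2\|\bU\|_\bW^2,\qquad w^2T_0(\bB)=\frac{\Tr(\bB\bW)}{n^2},\qquad\overline F=F_0+c\Tr(\bB\bW)R_0.
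\end{equation}
For step $k$, let $\widetilde\bE:=\bG[\lambda\bU,\ \sigma\bX_{k-1}^\top]$, $\bY:=\bB^{1/2}\bG\bSigma^{1/2}$ and $\bZ:=\bSigma^{1/2}\widetilde\bE$. The drift of $F_k$ and its errors are expressed through
\[
\Delta_k:=w^2T_{k-1}(\bB)R_{k-1},\qquad\theta_k:=w\min\big\{\|\bY\|_\op\|\bZ\|_F,\ \|\bY\|_F\|\bZ\|_\op\big\}.
\]

\begin{lemma}[The risk follows its drift]\label{lem:drift}
Let $S\ge0$ and $0<\gamma\lesssim\rho/n$ be deterministic, and let $\ell_k\ge0$ be a function of $\bx_1,\dots,\bx_{k-1}$. W.h.p.\ the following holds for every $j\le n$. If
\begin{equation}\label{eq:good}
\ell_kF_{k-1}\le2S,\qquad\ell_k\Delta_k\le\gamma S,\qquad\ell_k\theta_k^2\le\gamma^2S
\end{equation}
for all $k\le j$, then
\[
\Big|\sum_{k\le j}\ell_k(F_k-F_{k-1}-\Delta_k)\Big|\lesssim\frac{n\gamma}\rho\,\eps S.
\]
\end{lemma}

\begin{proof}
Put $\bV:=\bB^{1/2}(\widetilde\bE-\bA)$, and let $\be$ be the basis vector indexing the column of the $k$th sample. Then $\bV\be=\bZ\be=\boldsymbol0$, and \eqref{eq:smw} gives
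\begin{equation}\label{eq:two}
\bB^{1/2}(\bE_k-\bA)=\bV-\omega\bY\bg(\bZ^\top\bg-\sigma\be)^\top,\qquad\bB^{1/2}(\bE_{k-1}-\bA)=\bV-w\bY\bQ\bZ.
\end{equation}
Subtracting squared Frobenius norms, we obtain the exact identity
\begin{equation}\label{eq:incr}
F_k-F_{k-1}=-2\frac\omega wI_1+2w\Tr(\bV^\top\bY\bQ\bZ)+\frac{\omega^2}{w^2}I_2-w^2\|\bY\bQ\bZ\|_F^2,
\end{equation}
where $I_1:=w\,\bg^\top\bY^\top\bV\bZ^\top\bg$ and $I_2:=w^2\|\bY\bg\|_2^2(\sigma^2+\|\bZ^\top\bg\|_2^2)$.

We work on $\Omega_k$, and first take expectations and $L^r$ norms over $\bx_k$ only. By \eqref{eq:smw}, $T_{k-1}(\bB)=\|\bY\bQ\|_F^2$ and $R_{k-1}=\sigma^2+\|\bQ\bZ\|_F^2$. Since $\bI\preceq\bQ^{-1}\preceq(1+1/m)\bI$ and $1/m\lesssim\zeta$,
\begin{equation}\label{eq:compare}
w^2\|\bY\|_F^2(\sigma^2+\|\bZ\|_F^2)=(1+O(\zeta))\Delta_k,\qquad\|\bZ\|_F^2\le4R_{k-1}.
\end{equation}
In particular, $\theta_k^2\lesssim\Delta_k$. For any $\bL$ we have $w\|\bY\bL\bZ\|_F\le\theta_k\|\bL\|_\op$. Hence \eqref{eq:two} gives $\|\bV\|_F\le\sqrt{F_{k-1}}+\theta_k$, and so
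\[
\theta_k\|\bV\|_F\lesssim J_k:=\theta_k\sqrt{F_{k-1}}+\Delta_k.
\]

\emph{Size of one increment.} For $r\ge1$, integrating the tail in Assumption~\ref{asm} shows that the quadratic forms appearing below satisfy
\begin{equation}\label{eq:mom}
\big\|\,\|\bL\bg\|_2^2-\|\bL\|_F^2\big\|_{L^r}\lesssim r\|\bL^\top\bL\|_F\le r\|\bL\|_\op\|\bL\|_F,\qquad\big\|\,\|\bL\bg\|_2^2\big\|_{L^r}\lesssim r\|\bL\|_F^2.
\end{equation}
We can bound $|I_1|$ both by $w\|\bV^\top\bY\bg\|_2\|\bZ^\top\bg\|_2$ and by $w\|\bY\bg\|_2\|\bV\bZ^\top\bg\|_2$. H\"older's inequality therefore gives
\[
\|I_1\|_{L^r}\lesssim r\theta_k\|\bV\|_F\lesssim rJ_k,\qquad\|I_2\|_{L^r}\lesssim r^2\Delta_k.
\]
Let $p:=\lceil(D+2)\log n\rceil$. We have $|\omega/w-1|\le|\bg^\top\bM\bg-\kappa_0|$. By \eqref{eq:scales} and \eqref{eq:basic} with $\alpha=1/m$, both $p\|\bM\|_F$ and $|\Tr\bM-\kappa_0|$ are $O(\zeta)$. Thus $\|\omega/w-1\|_{L^{4p}}\lesssim\zeta$, and \eqref{eq:incr} yields
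\begin{equation}\label{eq:size}
\|F_k-F_{k-1}-\Delta_k\|_{L^p}\lesssim p^2J_k.
\end{equation}

\emph{Mean of one increment.} By Cauchy--Schwarz, replacing $\omega$ with $w$ in \eqref{eq:incr} changes the mean by $O(\zeta J_k)$. After this replacement, the first two terms have mean $2w\Tr(\bV^\top\bY(\bQ-\bI)\bZ)=O(J_k/m)$. The third has mean
\[
w^2\|\bY\|_F^2(\sigma^2+\|\bZ\|_F^2)+w^2\,\mathrm{Cov}\big(\|\bY\bg\|_2^2,\|\bZ^\top\bg\|_2^2\big).
\]
By \eqref{eq:mom}, the covariance term is $O(w^2\|\bY\|_\op\|\bY\|_F\|\bZ\|_\op\|\bZ\|_F)=O(\theta_k\sqrt{\Delta_k})$. The last term of \eqref{eq:incr} has absolute value at most $\theta_k^2\lesssim\theta_k\sqrt{\Delta_k}$. With \eqref{eq:compare}, we conclude that
\begin{equation}\label{eq:mean}
\big|\E_{\bx_k}[F_k-F_{k-1}-\Delta_k]\big|\lesssim\zeta J_k+\theta_k\sqrt{\Delta_k}.
\end{equation}

\emph{Summation.} Multiply $\ell_k(F_k-F_{k-1}-\Delta_k)$ by the indicator that $\Omega_k$ and \eqref{eq:good} hold at step $k$. This indicator does not depend on $\bx_k,\dots,\bx_n$. By \eqref{eq:size} and \eqref{eq:mean}, the product has $L^p$ norm $O(p^2\gamma S)$ and conditional mean $O((\zeta+\sqrt\gamma)\gamma S)=O(\zeta\gamma S)$. Subtract the conditional means, and use the inequality
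\[
\Big\|\sum_kd_k\Big\|_{L^p}^2\le(p-1)\sum_k\|d_k\|_{L^p}^2,
\]
valid for martingale differences $d_k$ and $p\ge2$ \citep{rio2009}. By Markov's inequality and a union bound, with probability at least $1-ne^{-p}$ all partial sums are
\[
O\big(n\zeta\gamma S+\sqrt n\,p^{5/2}\gamma S\big)=O\big((n\gamma/\rho)\,\eps S\big).
\]
Intersecting with the event of Lemma~\ref{lem:trace} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:one}}

Each of $F,\overline F,\cE$ is the sum of its value with $\sigma=0$ and its value with $\bU=\bA=\boldsymbol0$. It is therefore enough to treat these two cases.

\paragraph{Step 1: All test errors grow by the same factor.}
Let $t_k:=w^2T_{k-1}(\bSigma)$ and $\pi_k:=\prod_{i\le k}(1+t_i)$, with $\pi_0=1$. Apply Lemma~\ref{lem:drift} with $(\bB,\bA)$ replaced by $(\bSigma,\boldsymbol0)$, and with $\ell_k=1/\pi_k$, $S=R_0$ and $\gamma=3/m$. In this application, $F_k=R_k-\sigma^2$, $\Delta_k=t_kR_{k-1}$ and $\bY=\bM$. The sum in the lemma telescopes to $R_j/\pi_j-R_0$. On $\Omega_k$, by \eqref{eq:basic} and \eqref{eq:compare},
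\[
t_k=w^2\|\bM\bQ\|_F^2\le w^2\|\bM\|_\op\kappa_{k-1}\le\frac1m,\qquad\theta_k^2\le\frac{4R_{k-1}}{m^2}.
\]
So \eqref{eq:good} holds as long as $R_{k-1}/\pi_{k-1}\le2R_0$. Since $n\gamma/\rho\asymp w$, induction on $k$ shows that w.h.p.
\begin{equation}\label{eq:R}
R_k=(1+O(w\eps))\,\pi_kR_0\qquad(0\le k\le n).
\end{equation}
For $\sigma=0$ and $\bU=\bB^{1/2}/\lambda$, the quantity $R_k$ equals $T_k(\bB)$. (This $\bU$ may have infinitely many columns. The argument is unchanged, as the factor $\bSigma^{1/2}$ keeps all Frobenius norms finite.) Hence, w.h.p.,
\begin{equation}\label{eq:T}
T_k(\bB)=(1+O(w\eps))\,\pi_kT_0(\bB)\qquad(0\le k\le n),
\end{equation}
and the same holds with $\bSigma$ in place of $\bB$.

\paragraph{Step 2: Computation of the factor and the drift.}
We have $\pi_k/\pi_{k-1}=1+O(1/m)=1+O(w\eps)$ and $w^2T_0(\bSigma)=\Upsilon/n$. By \eqref{eq:T} for $\bSigma$,
\[
\frac1{\pi_{k-1}}-\frac1{\pi_k}=\frac{t_k}{\pi_k}=(1+O(w\eps))\frac\Upsilon n.
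\]
Summing gives $1/\pi_k=1-k\Upsilon/n+O(w\eps)$. Since $1-\Upsilon\ge w$, it follows that
\[
\pi_k=(1+O(\eps))\frac n{n-k\Upsilon}\lesssim\frac1w.
\]
We now return to the given $\bB$ and $\bA$. By \eqref{eq:ends}, \eqref{eq:R} and \eqref{eq:T},
\[
\Delta_k=(1+O(\eps))\frac{\Tr(\bB\bW)R_0}{(n-(k-1)\Upsilon)(n-k\Upsilon)}.
\]
The reciprocals of these denominators telescope, with sum $1/(n-n\Upsilon)=c$. Each of them is at most $c^2\le2\rho c/n$, by \eqref{eq:scales}. Therefore
\begin{equation}\label{eq:sum}
F_0+\sum_{k\le n}\Delta_k=(1+O(\eps))\overline F,\qquad\Delta_k\lesssim\frac\rho n\overline F.
\end{equation}

\paragraph{Step 3: Conclusion for large $n$.}
Set $S:=\overline F+\cE$. We claim that $\theta_k^2\lesssim(\rho/n)^2S$. Recall that $\|\bM\|_\op\le1/(wm)\lesssim\rho/n$ on $\Omega_k$.

Suppose first that $\sigma=0$. Averaging $\bG^{-1}\succeq wm\bSigma$ and $\bG^{-1}\succeq\lambda\bI\succeq wm\tau\bI$ gives $\bG\preceq\frac2{wm}(\bSigma+\tau)^{-1}$. Also $\|\bZ\|_F^2\lesssim\pi_{k-1}R_0\lesssim R_0/w$. Hence
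\[
\theta_k^2\le w^2\|\bM\|_\op\|\bB^{1/2}\bG\bB^{1/2}\|_\op\|\bZ\|_F^2\lesssim(\rho/n)^2\cE.
\]
Suppose instead that $\bU=\bA=\boldsymbol0$. Then $\bZ\bZ^\top=\sigma^2\bSigma^{1/2}\bG\bX_{k-1}^\top\bX_{k-1}\bG\bSigma^{1/2}\preceq\sigma^2\bM$. By \eqref{eq:compare} and \eqref{eq:sum},
\[
\theta_k^2\le w^2\|\bY\|_F^2\,\sigma^2\|\bM\|_\op\lesssim(\rho/n)\Delta_k\lesssim(\rho/n)^2\overline F.
\]
This proves the claim.

Apply Lemma~\ref{lem:drift} with $\ell_k=1$ and with $\gamma$ a large constant times $\rho/n$. The last two conditions in \eqref{eq:good} have just been checked. The first follows by induction, because the lemma and \eqref{eq:sum} give $F_j\le(1+O(\eps))S\le2S$. Taking $j=n$, we get $|F-\overline F|\lesssim\eps S$. The total failure probability is $O(n^{-D-1})$, which is at most $n^{-D}$ for $n\ge n_0$.

\paragraph{Step 4: Bounded sample sizes.}
For $2\le n<n_0$ we have $\eps\gtrsim1$, so by Markov's inequality it suffices to show $\E F\lesssim\overline F+\cE$. Condition \eqref{eq:cond} and the bound $1/(2\rho)\le w\le1$, which holds for every $n$, give $\rho\lesssim1$ and $\|\bSigma\|_\op\lesssim\lambda\asymp\tau$. With $\overline\bU:=\lambda\bH_0\bU$, we have
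\[
\lambda\bH\bU-\overline\bU=\bH(nw\bSigma-\bX^\top\bX)\overline\bU,\qquad\bH\bX^\top=\bX^\top(\bX\bX^\top+\lambda)^{-1}.
\]
Both $\|\bH\bSigma^{1/2}\|_\op^2$ and $\|\bH\bX^\top\|_\op^2$ are $O(1/\lambda)$. Consequently,
\[
\E\|\lambda\bH\bU-\overline\bU\|_\bB^2\lesssim\frac{\|\bB\|_\op}\lambda\|\overline\bU\|_\bSigma^2\lesssim\cE,\qquad
\E\|\bH\bX^\top\|_\bB^2\le\frac{n\Tr(\bB\bSigma)}{\lambda^2}\lesssim c\Tr(\bB\bW).
\]
The triangle inequality now gives $\E F\lesssim\overline F+\cE$. \qed

\section{Proof of Theorem \ref{thm:scaling}}\label{app:scaling}

From here on, constants may also depend on the power-law model. Consider a task $z$ whose spectrum has exponent $\alpha\in\{a,b\}$. Equation \eqref{eq:fixed} gives $\tau_z\le(\lambda_z+\Tr\bSigma_z)/n_z\to0$, and it can be written as
\[
n_z=\lambda_z/\tau_z+\tau_z\Tr\bW_z+\Tr(\bSigma_z\bW_z).
\]
Splitting the sums at $k=\tau_z^{-1/\alpha}$ shows that each of the last two terms is $\asymp\tau_z^{-1/\alpha}$. It follows that $\tau_z\asymp(\lambda_z/n_z)\vee n_z^{-\alpha}$ and $n_z-\Tr(\bSigma_z\bW_z)\asymp n_z$. Therefore
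\begin{equation}\label{eq:orders}
\tau_\sr\asymp n^{-au},\qquad\tau_\tr\asymp n^{-bv},\qquad c_\sr\asymp n^{-\gamma_n},\qquad c_\tr\asymp n^{-2bv},\qquad\overline\cV_\tr\asymp n^{v-1}.
\end{equation}

For $q>0$, consider
\[
\mathcal S(q):=\sum_{k\ge1}\frac{k^{-1-q}}{(k^{-a}+n^{-au})^2(k^{-b}+n^{-bv})^2}.
\]
A dyadic block with $k\asymp n^t$ contributes $\asymp n^{-\phi(t)}$, where $\phi(t):=qt-2a(t\wedge u)-2b(t\wedge v)$. There are $O(\log n)$ blocks with $t\le u\vee v$, and the later blocks decay geometrically. The function $\phi$ is convex with $\phi(0)=0$, so its minimum on $[0,\infty)$ is $-\int_0^\infty(-\phi')_+=\Phi(q)$. Thus $\mathcal S(q)=\widetilde\Theta(n^{-\Phi(q)})$, and
\[
\Tr(\bW_\tr\bW_\sr)\asymp\mathcal S(a+b-1)=\widetilde\Theta(n^{-\Gamma_T}),\qquad
\overline\cB_1/c_\tr\asymp\tau_\sr^2\,\mathcal S(2s)=\widetilde\Theta(n^{-\Gamma_{\rm sh}}).
\]
The same estimate, with $v$ replaced by $0$ and $q=2s-\delta>0$, gives $\|\bbeta_*\|_{\bW_\sr}^2=\widetilde\Theta(n^{-\Gamma_S})$. Substituting these three orders and \eqref{eq:orders} into the definition of $\overline\cR$ proves the theorem. \qed

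\section{Proof of Corollary \ref{cor:opt}}\label{app:opt}

Here $u=\gamma_n$ and $v=(1-\gamma_n)/\delta\in(0,1)$. By \eqref{eq:orders} and $\delta<2b$,
\[
h_k:=\frac{c_\tr(\bW_\tr)_{kk}}{(\bSigma_\sr)_{kk}}\asymp k^{-\delta}\big(1\wedge(k/n^v)^{2b}\big)\le(k\vee n^v)^{-\delta}.
\]
We bound the terms involving the signal as \citet[Appendix~D]{swm} do for stochastic gradient descent, using
\[
\tau_\sr^2\|\bbeta_*\|_{\bW_\sr}^2\le\chi:=\tau_\sr^2\,\bbeta_*^\top(\bSigma_\sr+\tau_\sr)^{-1}\bbeta_*\le\tau_\sr\|\bbeta_*\|_2^2\lesssim n^{-a\gamma_n}.
\]
Since $\delta>1$ and $\gamma_n+\delta v=1$, we obtain
\[
\overline\cV_\sr+\overline\cB_2\le(\sigma_\sr^2+\chi)\,c_\sr\sum_kh_k\lesssim n^{-\gamma_n+(1-\delta)v}=n^{v-1},\qquad
\overline\cB_1\vee\cE_\sr\le\chi\sup_kh_k\lesssim n^{-a\gamma_n-\delta v}\le n^{-1}.
\]
Together with $\overline\cV_\tr\asymp n^{v-1}$, this gives $\overline\cR\asymp n^{v-1}=n^{-(\delta-1+\gamma_n)/\delta}$ and $\cE_\sr=o(\overline\cR)$.

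Finally, $\lambda_\sr\gtrsim n_\sr^{1-a}$ and $\lambda_\tr\gtrsim n^{1-b}$, so \eqref{eq:rho} holds with constant $\rho_\sr,\rho_\tr$. Then \eqref{eq:cond} holds for a large enough $K$, and $\eps_\sr,\eps_\tr\to0$. Theorem~\ref{thm:deteq} gives $\cR=(1+o(1))\overline\cR$ with the stated probability. \qed

\end{document}
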